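# EXACT THRESHOLDS FOR GLOBAL OPTIMALITY OF STATIONARY POINTS IN HIGH-DIMENSIONAL MINIMAX CONCAVE PENALIZED GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez, Lee, Tong and Liu proved that, for a generalized linear model with the minimax concave penalty (MCP), every point that satisfies the significant subspace second-order necessary conditions (S³ONC) and has a low enough objective value is both the oracle estimator and a global minimizer. Their theorem restricts the penalty level, the signal strength and the sub-optimality gap. We weaken all three restrictions. For fixed designs, the required signal falls from order $s\sqrt{\ln(p/s)/n}$ to $\sqrt{(s+\ln p)/n}$, and to $\sqrt{\ln p/n}$ for least squares. For isotropic Gaussian designs, including logistic regression, we find the critical constants in all three conditions when $s\ln p=o(n)$. The critical gap is a positive constant given by an entropy minimization problem. Below it, the oracle estimator is the only S³ONC solution. Under a mild condition on the penalty, spurious local minimizers exist above it.

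**Keywords.** Generalized linear model; Global optimality; Minimax concave penalty; Sharp threshold; Spurious local minimizer.

## 1. Introduction

This paper asks how good a stationary point of an MCP-penalized likelihood must be before it has to be the global minimizer. Global minimization with such penalties is strongly NP-hard [5]. For data from a sparse model, however, Hernandez, Lee, Tong and Liu [13] identified a sub-level set in which local search cannot stop at a wrong point. We enlarge that set, and for Gaussian designs we determine where it ends.

Let $X$ be an $n\times p$ design with rows $x_i^\top$ and columns $X_j$. The responses satisfy $\mathbb E[y_i\mid X]=\psi'(x_i^\top\beta^{true})$, where $\beta^{true}$ has support $S$ of size $s\ge1$ and smallest nonzero magnitude $\beta_{\min}$. With the MCP $P_\lambda(t)=\int_0^t(\lambda-u/a)_+\,du$ of [23], the problem is

$$\min_\beta\ \mathcal Q(\beta):=\mathcal L(\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad \mathcal L(\beta):=\frac1n\sum_{i=1}^n\big[\psi(x_i^\top\beta)-y_ix_i^\top\beta\big].\tag{1.1}$$

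The oracle estimator $\beta^o$ minimizes $\mathcal L$ over vectors supported on $S$.

Several lines of work connect $\beta^o$ with solutions of (1.1). Particular algorithms reach $\beta^o$ [7, 8], in [7] at signal strength of order $\sqrt{\ln p/n}$. Zhang and Zhang [24] studied global minimizers and compared sparse local solutions. Kim and Kwon [16] gave sufficient conditions for uniqueness of a local minimizer. The uniqueness theory of [10, 18, 23] needs the restricted curvature of the loss to exceed the concavity $1/a$. In the regime of [13], which is also ours, this inequality is reversed in every coordinate. Fan and Lv [9, Theorem 4] allow strong concavity, but require a signal of order at least $\sqrt{s\ln p/n}$.

For Gaussian designs, Gamarnik and Zadik [11] excluded nontrivial swap-local minima of cardinality-constrained least squares at high signal strength. Kac–Rice methods give variational formulas for expected numbers of critical points of smooth losses when $p$ is proportional to $n$ [2, 19]. To our knowledge, no earlier result locates the lowest spurious stationary point of (1.1).

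The table compares our requirements with those of [13, Theorem 3.1]. The first two columns of results give orders of magnitude, with $a$ and the curvature and noise constants fixed. Here $\bar P=a\lambda^2/2$, and the other symbols are defined in Sections 2 and 3. The constant $\omega$ is zero for least squares.

| | [13] | Theorem 3.1 | Theorem 3.2 (Gaussian design) |
|---|---|---|---|
| Penalty $\lambda$ | $\sqrt{s\ln(p/s)/n}$ | $\sqrt{(\ln p+\omega^2s)/n}$ | $\tau/a$ |
| Signal $\beta_{\min}$ | $\lambda\sqrt s$ | $\lambda$ | $\lambda/w_0+\sqrt\alpha\,\tau$ |
| Permitted gap | $\bar P$ | $(d-2s+1)\bar P$ | $\Gamma^*\asymp\bar P\,n/\ln p$ |

Our main contribution is Theorem 3.2, with its converses. Several ingredients are borrowed. The gap in the coordinates of an S³ONC solution is from [17], the comparison of two stationary points follows [24], and the coordinatewise conditions for an $\ell_0$ penalty are as in [12]. To construct spurious minimizers we regard the irrelevant columns as a sparse regression code [21]. We then combine planting [1], a soft-covering estimate of the kind in [14], and Talagrand's inequality [20].

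Section 2 gives the assumptions, Section 3 the results, Section 4 worked examples, and Section 5 conclusions. Proofs of the results in Section 3 are in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_n=\|u\|/\sqrt n$, and $\|\cdot\|_0$ for the number of nonzero entries. We put $h=a\lambda$ and $W=y-\psi'(X\beta^{true})$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2. Setups, Preliminaries, and Assumptions

**2.1. Setups and assumptions.** For fixed designs we use the assumptions of [13], with the curvature bounds imposed on all of $\mathbb R$.

- **(A1)** $0<b_l\le\psi''\le b_u$, $\max_j\|X_j\|_n^2\le K$, and $ab_uK<1$.
- **(A2)** $\mathbb P(|v^\top W|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $v$ and all $t>0$.
- **(A3)** For some integer $d\ge2s$ and some $r>0$, $\|Xv\|_n^2\ge r\|v\|^2$ whenever $\|v\|_0\le d$.

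For Gaussian designs we let $n\to\infty$ and assume the following instead.

- **(G1)** The pairs $(x_i,y_i)$ are i.i.d., $x_i\sim N(0,I_p)$, and $\|\beta^{true}\|=B>0$ is fixed. Given $x_i$, the response has density $\exp\{(y\eta-\psi(\eta))/\phi\}$, with $\eta=x_i^\top\beta^{true}$, relative to a fixed measure. This family is defined for all $\eta\in\mathbb R$, and $0<\psi''\le b_u$.
- **(G2)** $s\ge2$, $s\ln p=o(n)$, $\ln n/\ln p\to\kappa<1$, and $\ln s/\ln p\to\alpha$.
- **(G3)** The parameter $a<1/b_u$ is fixed. With $w_0=\mathbb E\psi''(x_i^\top\beta^{true})$ and $\tau=\sqrt{2\phi\ln p/(w_0n)}$, we have $h^2/\tau^2\to\theta\in(0,\infty)$ and $\beta_{\min}/\tau\to m\in(0,\infty]$.

**Remark 2.1.** Assumption (G1) has no uniform lower bound on $\psi''$, so it covers logistic regression on the whole parameter space. Under (G1)–(G3) we fix $K\in(1,1/(ab_u))$. Then $\max_j\|X_j\|_n^2\le K$ w.h.p.

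**2.2. Preliminaries on S³ONC.**

**Definition 2.1** ([13, 17]). A point $\beta$ is an *S³ONC solution* if it is first-order stationary for (1.1) and $\partial^2\mathcal Q(\beta)/\partial\beta_j^2\ge0$ for each $j$ such that $\beta_j\neq0$ and this derivative exists.

In our regime this is equivalent (Lemma A.1) to requiring, for every $j$,

$$\big(\beta_j=0\ \text{ and }\ |\nabla_j\mathcal L(\beta)|\le\lambda\big)\quad\text{or}\quad\big(|\beta_j|\ge h\ \text{ and }\ \nabla_j\mathcal L(\beta)=0\big).\tag{2.1}$$

**Definition 2.2.** For $\Gamma\ge0$, let $\mathcal B(\Gamma)$ be the event that $\beta^o$ is the unique global minimizer of (1.1) and is the only S³ONC solution with $\mathcal Q(\beta)\le\mathcal Q(\beta^{true})+\Gamma$.

## 3. Main Results

We begin with fixed designs. For $\zeta>0$ put

$$\nu_0=\sigma\sqrt{\frac{8(\ln(5p)+\zeta)}n},\quad \nu_S=\sigma\sqrt{\frac{8(s\ln5+\zeta)}n},\quad\omega=\frac{b_u-b_l}{2b_l},\quad\nu=\nu_0+\omega\nu_S .$$

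**Theorem 3.1.** *Assume (A1)–(A3) and*

$$\text{(i)}\ \ 0\le\Gamma<(d-2s+1)\bar P-\frac{(d+1)\nu^2}{2b_l},\qquad\text{(ii)}\ \ a\lambda>\frac{\nu}{b_l\sqrt r},\qquad\text{(iii)}\ \ \beta_{\min}>\frac{2\lambda}{b_lr}+\frac{\nu}{b_l\sqrt r}.$$

*Then $\mathbb P(\mathcal B(\Gamma))\ge1-7e^{-\zeta}$. The conclusion also holds if (ii) and (iii) are replaced by*

$$\text{(ii}'\text{)}\ \ \Gamma<\bar P-\frac{2\nu^2+\nu_S^2}{2b_l},\qquad\text{(iii}'\text{)}\ \ \beta_{\min}\ge\sqrt{\frac{8\bar P}{b_lr}}+\frac{\nu}{b_l\sqrt r}.$$

**Remark 3.1.** The primed conditions keep the small gap of [13] and are preferable when $a$ or $r$ is very small. Section 4 shows that the coefficient $d-2s+1$ cannot be increased and that a term of order $\omega\sqrt{s/n}$ in $\nu$ is unavoidable.

We turn to Gaussian designs. Define the half deviance
$$\ell(t,y)=\psi(t)-yt-\inf_u\{\psi(u)-yu\}\ge0 .$$
Let $\xi\sim N(0,I_2)$, and let $y$ follow the model with $\eta=B\xi_1$. Let $\pi_0$ be the law of $(\xi,y,N)$, where $N$ is an independent standard normal variable.

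For a real random variable $Z$ defined jointly with $(\xi,y)$, let $I(Z)$ be the Kullback–Leibler (KL) divergence of the law of $(\xi,y,Z)$ from $\pi_0$. We consider only $Z$ with $I(Z)<\infty$, so $\mathbb EZ^2<\infty$ and $(\xi,Z)$ has a density. Put

$$\Phi_Z(b,t)=\mathbb E\,\ell(b^\top\xi+tZ,y),\qquad\Phi_0=\mathbb E\,\ell(B\xi_1,y).$$

The function $\Phi_Z$ is finite and strictly convex on $\mathbb R^2\times\mathbb R$. Let $t_Z$ be the value of $|t|$ at its minimizer, with $t_Z=\infty$ if there is no minimizer. Note that $t_N=0$. Finally set

$$\vartheta=\frac{\theta\phi}{(1-\kappa)w_0},\qquad m^*=\frac{\sqrt\theta}{aw_0}+\sqrt\alpha,$$

$$\Gamma^*(\theta)=\inf\Big\{\frac{\vartheta}{a}I(Z)+\inf\Phi_Z-\Phi_0\ :\ 0<2\vartheta I(Z)\le t_Z^2\Big\}.\tag{3.1}$$

This function is nondecreasing in $\theta$. We write $\Gamma^*(\theta+)$ for its right limit.

**Theorem 3.2.** *Assume (G1)–(G3), and let $\Gamma$ be fixed.*

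*(a) If $\theta>1$, then $0<\Gamma^*(\theta)<\infty$. If also $m>m^*$ and $0\le\Gamma<\Gamma^*(\theta)$, then $\mathbb P(\mathcal B(\Gamma))\to1$.*

*(b) Suppose that $\theta>1$, $\Gamma>\Gamma^*(\theta+)$, and*
$$\theta\phi>2a^2w_0b_u\Phi_0.\tag{3.2}$$
*Then w.h.p. there is a local minimizer $\tilde\beta\neq\beta^o$ with $\mathcal Q(\tilde\beta)\le\mathcal Q(\beta^{true})+\Gamma$. In particular, $\mathbb P(\mathcal B(\Gamma))\to0$.*

*(c) If $\theta<1$, then $\mathbb P(\mathcal B(\Gamma))\to0$ for every $\Gamma>0$. The same holds if $\theta>1$, $m<m^*$, and at least $s/2$ entries of $\beta^{true}$ have magnitude $\beta_{\min}$.*

**Remark 3.2.** For $\theta>1$, condition (3.2) holds automatically in three cases:

- linear regression, where $\Phi_0=\phi/2$ and $w_0=b_u=1$;
- logistic regression with $a\le3$, where $\phi=1$, $b_u=1/4$ and $\Phi_0\le\ln2$;
- every model with $ab_u\le1/2$, since $\Phi_0\le2\phi$ by Lemma A.9.

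By monotonicity, $\Gamma^*(\theta+)=\Gamma^*(\theta)$ for all but countably many $\theta$. For linear regression there are no exceptions (Section 4.1).

**Remark 3.3.** Formula (3.1) has a simple interpretation. By choosing $k\approx nI(Z)/\ln(p/n)$ irrelevant columns, one can make their normalized sum imitate the covariate $Z$. These columns cost $k\bar P\approx\vartheta I(Z)/a$ in penalty and lower the loss by $\Phi_0-\inf\Phi_Z$. Each receives the coefficient $t_Z/\sqrt k$. The constraint in (3.1) says that this coefficient reaches $h$, as (2.1) demands.

**Remark 3.4.** For linear regression, letting $a\uparrow1$ and $\theta\downarrow1$ brings the signal requirement down to $\sigma(\sqrt{2\ln p}+\sqrt{2\ln s})/\sqrt n$. This is the known boundary for exact support recovery; see [15].

The theorems apply to any method that decreases $\mathcal Q$ and ends at an S³ONC solution. One such method is the following version of classical stepwise regression.

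---

**Add–drop method.**

**Step 1.** Round the initial point as in Lemma A.1(b), and let $T$ be its support.

**Step 2.** Let $\beta$ minimize $\mathcal L$ over vectors supported on $T$.

**Step 3.** If some $j\in T$ has $|\beta_j|<h$, delete one such index and return to Step 2. Otherwise, if some $j\notin T$ has $|\nabla_j\mathcal L(\beta)|>\lambda$, insert one such index and return to Step 2. Otherwise stop.

---

**Corollary 3.1.** *(a) Assume (A1), (A2) and the restricted eigenvalue condition of [13]: $\|Xv\|_n^2\ge r_e\|v\|^2$ whenever $\|v_{J^c}\|_1\le3\|v_J\|_1$ for some $J$ of size $s$. Let*
$$a\lambda\ge\frac{25\sqrt K\,\nu}{b_lr_e},\qquad\beta_{\min}\ge\frac{3\lambda}{b_lr_e}.$$
*Start from the Lasso with penalty $\sqrt K\nu_0$. With probability at least $1-8e^{-\zeta}$, the method returns the global minimizer after at most $1+2s/(1-ab_uK)$ convex fits in Step 2.*

*(b) Assume (G1)–(G3), $\theta>1$, $m>m^*$ and $b_uB^2/2<\Gamma^*(\theta)$. Start from zero. Then w.h.p. the method returns the global minimizer after $O(n/\ln p)$ convex fits.*

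## 4. Examples

**4.1. The critical gap for linear regression.** Let $\psi(t)=t^2/2$, $\phi=\sigma^2$, $\theta>1$ and $\theta'=\theta/(1-\kappa)$. Put $J(v,q)=v-1-\ln(v(1-q))$. Then

$$\Gamma^*(\theta)=\frac{\sigma^2}2\inf\Big\{\frac{\theta'}aJ(v,q)-q\ :\ v>0,\ 0<q<1,\ \theta'vJ(v,q)\le q\Big\}.\tag{4.1}$$

To see this, subtract from $Z$ its linear projection on $\xi$ and call the result $\tilde Z$. With $W=y-B\xi_1$, set $v=\mathbb E\tilde Z^2$ and $q=(\mathbb E\tilde ZW)^2/(v\sigma^2)$. Least squares gives $\Phi_0-\inf\Phi_Z=\sigma^2q/2$ and $t_Z^2=\sigma^2q/v$. The Gaussian maximum entropy bound gives $2I(Z)\ge J(v,q)$, with equality for $Z=\sqrt v\,(\sqrt q\,W/\sigma+\sqrt{1-q}\,N)$. This proves (4.1).

A critical point of $vJ/q$ would satisfy $J=1-v=q/(1-q)$. It would follow that $2J=\ln\frac{1+J}{1-J}$ with $0<J<1$, which is impossible. Hence every feasible point of (4.1) is a limit of strictly feasible points, and $\Gamma^*(\theta+)=\Gamma^*(\theta)$.

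Since $J\ge v-1-\ln v+q\ge q$, feasibility forces $v\le1/\theta'$. Therefore
$$\Gamma^*(\theta)\ge\frac{\sigma^2}{2a}\,(\theta'\ln\theta'-\theta'+1).$$
The choice $q=1/2$, $v=1/(4\theta'\ln\theta')$ shows that the ratio of the two sides tends to one as $\theta\to\infty$.

**4.2. Sharpness for fixed designs.** Take least squares with $W=0$, so that $\nu$ may be arbitrarily small. Let $p=d+1$, and let the kernel of $X$ be spanned by the all-ones vector $\mathbf 1$. Then (A3) holds for some $r>0$. If $\beta^{true}=c\mathbf 1_S$ with $c>h$, the point $\beta^{true}-c\mathbf 1$ is a local minimizer with gap exactly $(d-2s+1)\bar P$. So the leading coefficient in (i) is optimal.

Next let $\psi'(t)=t+\epsilon\cos t$ with $0<\epsilon\le1/2$, so that $\omega\asymp\epsilon$, and let $W\sim N(0,I_n)$ with $n\ge2s$. Take the orthogonal columns
$$X_j=\sqrt{n/2}\,(e_{2j-1}-e_{2j})\quad(j\le s),\qquad X_{s+1}=\sqrt{n/(2s)}\,\textstyle\sum_{i\le2s}e_i .$$
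Let $S=\{1,\dots,s\}$, with each $\sqrt{n/2}\,\beta_j^{true}$, $j\in S$, a nonzero multiple of $2\pi$. The two oracle residuals in block $j$ sum to
$$W_{2j-1}+W_{2j}+2\epsilon\big[1-\cos\big((W_{2j-1}-W_{2j})/2\big)\big].$$
Consequently $|\nabla_{s+1}\mathcal L(\beta^o)|=\sqrt2(1-e^{-1/4})\,\epsilon\sqrt{s/n}+O_P(n^{-1/2})$. As $s\to\infty$, the oracle is not even stationary unless $\lambda\ge c\,\omega\sqrt{s/n}$.

## 5. Conclusions

S³ONC solutions of (1.1) are globally optimal at a much smaller signal strength, and on a much larger sub-level set, than was known. For isotropic Gaussian designs we identified the critical penalty level, the critical signal strength and, under (3.2), the critical gap. We have not determined the constants for correlated Gaussian designs, the exact gap when (3.2) fails, or the behavior at the thresholds themselves.

## Appendix A. Appendix

Section A.1 derives the main results from the lemmas of Section A.2. Section A.3 collects standard tools and the properties of (3.1).

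### A.1. Proof of main results

Write $\mathcal Q_0(\beta)=\mathcal L(\beta)+\bar P\|\beta\|_0$ and $\varepsilon_n=\sqrt{2\ln p/n}$. For an S³ONC solution $\beta$, put
$$\delta=\beta-\beta^o,\qquad F=\{j\notin S:\beta_j\ne0\},\qquad M=\{j\in S:\beta_j=0\}.$$
By (2.1),

$$\mathcal Q(\beta)=\mathcal Q_0(\beta),\qquad|\delta_j|\ge h\ \ (j\in F),\qquad\nabla\mathcal L(\beta)^\top\delta\le\lambda\|\delta_M\|_1.\tag{A.1}$$

*Proof of Theorem 3.1.* Work on the event of Lemma A.2. Since $r\le K$, we have $ab_lr<1$. Either signal condition therefore gives $\min_{j\in S}|\beta^o_j|>h$, and so
$$\mathcal Q(\beta^{true})\le\mathcal Q(\beta^o)+\nu_S^2/(2b_l).$$

Let $\beta$ be an S³ONC solution in the sub-level set, and put $k=|F|$ and $\chi=\|X\delta\|_n$. Lemma A.2 gives $|\nabla\mathcal L(\beta^o)^\top\delta|\le\nu\sqrt k\chi$. By strong convexity of $\psi$,

$$\Gamma+\frac{\nu_S^2}{2b_l}\ \ge\ \mathcal Q(\beta)-\mathcal Q(\beta^o)\ \ge\ \frac{b_l}2\chi^2-\nu\sqrt k\,\chi+(k-|M|)\bar P.\tag{A.2}$$

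The right side is at least $k(\bar P-\nu^2/(2b_l))-s\bar P$, and the coefficient of $k$ is positive by (i). As $\nu_S^2\le s\nu^2$, the case $k\ge d-s+1$ would contradict (i). Hence $\|\delta\|_0\le d$, and (A3) yields

$$\chi^2\ge r\big(kh^2+\|\beta^o_M\|^2\big).\tag{A.3}$$

Assume (ii) and (iii). By (A.1),
$$b_l\chi^2\le(\nabla\mathcal L(\beta)-\nabla\mathcal L(\beta^o))^\top\delta\le\lambda\|\beta^o_M\|_1+\frac{b_l}2\chi^2+\frac{k\nu^2}{2b_l}.$$
Together with (A.3), this gives
$$k\Big(\frac{b_lrh^2}2-\frac{\nu^2}{2b_l}\Big)+\sum_{j\in M}|\beta_j^o|\Big(\frac{b_lr}2|\beta_j^o|-\lambda\Big)\le0 .$$
Every bracket is positive, so $F=M=\emptyset$.

Assume instead (ii′) and (iii′). Then (A.3) gives $b_l\chi^2/4\ge2|M|\bar P$. Since $\nu\sqrt k\chi\le b_l\chi^2/4+k\nu^2/b_l$, the right side of (A.2) is at least $(k+|M|)(\bar P-\nu^2/b_l)$. Condition (ii′) again forces $F=M=\emptyset$.

In both cases $\beta$ has support $S$ and $\nabla_S\mathcal L(\beta)=0$, so $\beta=\beta^o$.

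Finally, $\mathcal L$ is strongly convex as a function of $X\beta$, so it attains its minimum on every coordinate subspace. Thus $\mathcal Q_0$ has a minimizer, and so does $\mathcal Q$ by Lemma A.1. Every global minimizer is an S³ONC solution in the sub-level set, and hence equals $\beta^o$. ∎

*Proof of Theorem 3.2.* (a) The bounds on $\Gamma^*$ are Lemma A.9(c). We may assume $\Gamma>0$. By Lemmas A.3 and A.6(c), w.h.p. every S³ONC solution in the sub-level set equals $\beta^o$. The corresponding sub-level set of the lower semicontinuous function $\mathcal Q_0$ is nonempty by Lemma A.1 and bounded by Lemma A.3. So $\mathcal Q_0$ and $\mathcal Q$ attain their minima, and every global minimizer equals $\beta^o$.

(b) Since $\Gamma>\Gamma^*(\theta+)$, some $Z$ satisfies
$$0<2\vartheta I(Z)<t_Z^2,\qquad\vartheta I(Z)/a+\inf\Phi_Z-\Phi_0<\Gamma .$$
By Lemma A.9(b) we may take $Z$ to be regular, as defined before Lemma A.4. Consider the planted model for this $Z$. By Lemma A.9(a) and (3.2), its residual second moment satisfies
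$$\gamma^2\le2b_u\min\Phi_Z\le2b_u\Phi_0<\frac{\theta\phi}{a^2w_0}=\lim\frac{\lambda^2}{\varepsilon_n^2}.$$
Lemma A.7 now gives a local minimizer $\tilde\beta$ with $\|\tilde\beta_{S^c}\|\to t_Z>0$ in probability. In particular $\tilde\beta\ne\beta^o$.

We have $k\bar P\to\vartheta I(Z)/a$. The law of large numbers and Lemma A.4 give $\mathcal L(\beta^0)-\mathcal L(\beta^{true})\to\min\Phi_Z-\Phi_0$ in probability. Hence $\tilde\beta$ lies in the sub-level set w.h.p.

(c) Put $\mu=\lim\lambda/(w_0\tau)=\sqrt\theta/(aw_0)>\sqrt\theta$. When $\mu>1$, Lemma A.7 applies to the null model and gives a local minimizer $\tilde\beta$ with $\mathcal Q(\tilde\beta)\le\mathcal Q(\beta^{true})+o_P(1)$. We will choose its parameters $j_0,c_0$ so that $\tilde\beta\neq\beta^o$.

First let $\theta<1$. By Lemma A.6(a), some $j_0\notin S$ has $|\nabla_{j_0}\mathcal L(\beta^o)|=(1+o_P(1))w_0\tau$.

- If $\mu\le1$, a step in coordinate $j_0$ lowers $\mathcal L$ by at least $(1-o_P(1))\lambda^2/(2b_uK)$. This exceeds $\bar P$ w.h.p., so $\beta^o$ is not a global minimizer.
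- If $\mu>1$, choose $c_0\in(\sqrt\theta,1)$. Then $|\nabla_{j_0}\mathcal L(\tilde\beta)|<|\nabla_{j_0}\mathcal L(\beta^o)|$ w.h.p.

Now let $\theta>1$ and $m<m^*$, so that $\mu>1$. Choose $m'\in(0,\mu)\cap[m-\sqrt\alpha,m]$. Among $\lceil s/2\rceil$ independent standard normal variables divided by $\sqrt{2\ln p}$, one lies within $o_P(1)$ of any prescribed point of $[-\sqrt\alpha,0]$. By Lemma A.6(b), some $j_0$ with $|\beta^{true}_{j_0}|=\beta_{\min}$ therefore has $|\beta^o_{j_0}|=(m'+o_P(1))\tau$. Choose $c_0$ strictly between $\max\{m',\sqrt\theta\}$ and $\mu$. Then $\tilde\beta_{j_0}\ne\beta^o_{j_0}$ w.h.p. ∎

*Proof of Corollary 3.1.* Consider the potential $\min_{\operatorname{supp}\beta\subseteq T}\mathcal L(\beta)+|T|\bar P$. It starts at or below the initial value of $\mathcal Q$, and it dominates the current value of $\mathcal Q$. A deletion raises the loss by at most $b_uKh^2/2=ab_uK\bar P$. An insertion lowers it by at least $\lambda^2/(2b_uK)=\bar P/(ab_uK)$. Each change thus lowers the potential by at least $(1-ab_uK)\bar P$. The output satisfies (2.1).

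(a) Let $\lambda_1=\sqrt K\nu_0$, and let $v$ be the Lasso error. With probability at least $1-e^{-\zeta}$, we have $\|X^\top W\|_\infty/n\le\lambda_1/2$. The usual basic inequality [4] then reads
$$b_l\|Xv\|_n^2\le\lambda_1(3\|v_S\|_1-\|v_{S^c}\|_1),$$
and it gives $\|v\|_1\le12s\lambda_1/(b_lr_e)\le12sa\lambda/25$. Since $\lambda_1\le\lambda/25$, the gap of the Lasso is at most $(\lambda+\lambda_1)\|v\|_1\le s\bar P$.

Every $4s$-sparse vector satisfies the cone condition for its $s$ largest entries, so (A3) holds with $d=4s$ and $r=r_e$. Also $\bar P\ge b_lKh^2/2\ge625\nu^2/(2b_l)$. Hence (i)–(iii) hold with $\Gamma=s\bar P$. The potential can fall by at most $s\bar P+\nu_S^2/(2b_l)\le2s\bar P$ in total.

(b) We have $\mathcal Q(0)-\mathcal Q(\beta^{true})\le b_uB^2/2+o_P(1)$, so Theorem 3.2(a) applies. The fits in Step 2 exist by the boundedness in Lemma A.3. Since $\ell\ge0$, the potential can fall by at most a constant, while $\bar P\asymp\ln p/n$. ∎

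### A.2. Central lemmas and their proofs

**Lemma A.1.** *Suppose that $0\le\psi''\le b_u$, $\max_j\|X_j\|_n^2\le K$ and $ab_uK<1$.*

*(a) The S³ONC are equivalent to (2.1). If $\beta$ is a local minimizer along coordinate $j$, then (2.1) holds at $j$ with strict inequality. If it holds strictly at every $j$, then $\beta$ is a local minimizer of $\mathcal Q$.*

*(b) Every $\beta$ can be rounded, one coordinate at a time, to a point $\beta'$ with $\mathcal Q_0(\beta')=\mathcal Q(\beta')\le\mathcal Q(\beta)$. Every minimizer of $\mathcal Q_0$ minimizes $\mathcal Q$.*

*Proof.* Along any coordinate, the second derivative of $\mathcal Q$ on $0<|\beta_j|<h$ is at most $b_uK-1/a<0$. This gives (2.1). It also shows that an endpoint of $[0,h]$ or $[-h,0]$ with zero inward derivative is not a local minimizer.

If (2.1) is strict, the penalty is locally constant on the support of $\beta$. Convexity of $\mathcal L$ then gives, for small $\Delta$,
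$$\mathcal Q(\beta+\Delta)-\mathcal Q(\beta)\ge\sum_{j:\beta_j=0}\big(P_\lambda(|\Delta_j|)-|\nabla_j\mathcal L(\beta)||\Delta_j|\big)\ge0 .$$

For (b), move each coordinate with $0<|\beta_j|<h$ to the better endpoint of its interval, and note that $\mathcal Q\le\mathcal Q_0$. ∎

**Lemma A.2.** *Assume (A1)–(A3). Let $\hat W=y-\psi'(X\beta^o)$, and let $\Pi_J$ be the orthogonal projection onto the column space of $X_J$. With probability at least $1-7e^{-\zeta}$,*
$$\|\Pi_{S\cup F}\hat W\|_n\le\nu\sqrt{|F|}\ \text{ for all }F\subseteq S^c,\qquad\|\beta^o-\beta^{true}\|_\infty\le\frac{\nu}{b_l\sqrt r},\qquad\mathcal L(\beta^{true})-\mathcal L(\beta^o)\le\frac{\nu_S^2}{2b_l}.$$

*Proof.* For a projection $\Pi$ of rank at most $k$, a $1/2$-net and (A2) give $\mathbb P(\|\Pi W\|>\sigma\sqrt{8z})\le2\cdot5^ke^{-z}$. Let $v_j^\top$ be the rows of $(X_S^\top X_S)^{-1}X_S^\top$, so that $\|v_j\|\le(nr)^{-1/2}$. By union bounds, the three statements
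$$\|(\Pi_{S\cup F}-\Pi_S)W\|_n\le\nu_0\sqrt{|F|}\ \text{ for all }F,\qquad\|\Pi_SW\|_n\le\nu_S,\qquad\max_j|v_j^\top W|\le\nu_0/\sqrt r$$
fail with probabilities at most $4e^{-\zeta}$, $2e^{-\zeta}$ and $e^{-\zeta}$. For the first we used $\binom pk\le p^k/k!$.

Assume all three, and put $\delta^o=\beta^o-\beta^{true}$. Strong convexity gives $\|X\delta^o\|_n\le\nu_S/b_l$ and the last claim. With $\bar b=(b_l+b_u)/2$, the mean value theorem gives
$$\hat W=W-\bar bX\delta^o-e,\qquad\|e\|_n\le\tfrac12(b_u-b_l)\|X\delta^o\|_n\le\omega\nu_S .$$
Since $X_S^\top\hat W=0$, we obtain
$$\Pi_{S\cup F}\hat W=(\Pi_{S\cup F}-\Pi_S)(W-e),\qquad\bar b\,\delta_j^o=v_j^\top(W-e).$$
The first two claims follow. ∎

From now on (G1)–(G3) are in force, and $u_1=\beta^{true}/B$. Note that $nh^2/(2\ln(p/n))\to\vartheta$.

**Lemma A.3.** *Let $0<\Gamma<\Gamma^*(\theta)$ and $\rho>0$. W.h.p. the set $\{\beta:\mathcal Q_0(\beta)\le\mathcal Q(\beta^{true})+\Gamma\}$ is bounded, and every S³ONC solution in it lies within distance $\rho$ of $\beta^{true}$.*

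*Proof.* Since $s\bar P\to0$, every point of this set satisfies

$$\frac1n\sum_i\ell(x_i^\top\beta,y_i)+k\bar P\le\Phi_0+\Gamma+o_P(1),\qquad k=\|\beta_{S^c}\|_0.\tag{A.4}$$

Hence $k\le C_0n/\ln p$ w.h.p. Write $\beta=b_1u_1+b_2u_2+tv$ with $t\ge0$. Here $u_2\perp u_1$ is a unit vector supported on $S$, and $v$ is a unit vector supported on $\max\{k,1\}$ coordinates of $S^c$. Let $\pi_n$ be the empirical law of $(x_i^\top u_1,x_i^\top u_2,y_i,x_i^\top v)$.

*Step 1: a uniform entropy bound.* For fixed $(u_2,v)$, these quadruples are i.i.d. with law $\pi_0$. For bounded Lipschitz $f$, Markov's inequality gives
$$\mathbb P\big(\pi_n(f)>\ln\pi_0(e^f)+z\big)\le e^{-nz}.$$
At any fixed precision, the pairs $(u_2,v)$ with $\|v\|_0=k$ have a net, built support by support, of logarithmic size at most
$$k\ln(ep/k)+O(k+s)=k\ln(p/n)+o(n),$$
uniformly in $k\le C_0n/\ln p$. A union bound and Lemma A.8(a) show that, uniformly over all these pairs,

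$$\pi_n(f)\le\ln\pi_0(e^f)+k\ln(p/n)/n+o_P(1).\tag{A.5}$$

If $f$ ignores the last coordinate, the term containing $k$ can be omitted. The second moments of the first three coordinates converge uniformly to those under $\pi_0$, because $\|X_S^\top X_S/n-I\|=o_P(1)$. The second moment of the last coordinate is uniformly bounded w.h.p.

*Step 2: passage to a limit.* Suppose the lemma fails with probability bounded away from zero along a subsequence. Realize all samples on one probability space. Along a further subsequence, the statements above hold almost surely, with $f$ ranging over the countable families of Lemma A.8(b). Fix such an outcome on which the lemma fails infinitely often.

We obtain points $\beta_n$ satisfying (A.4). Either $\|\beta_n\|\to\infty$, or the $\beta_n$ are bounded S³ONC solutions at distance more than $\rho$ from $\beta^{true}$. By tightness we may assume that $\pi_n$ converges weakly and that $k\ln(p/n)/n\to R$. By (A.5), the limit is the law of some $(\xi,y,Z)$, with the prescribed law of $(\xi,y)$ and with $I(Z)\le R$. Moreover $kh^2\to2\vartheta R$ and $k\bar P\to\vartheta R/a$.

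It suffices to show that $Z$ is feasible in (3.1) and that the first term of (A.4) has lower limit at least $\inf\Phi_Z$. Then (A.4) gives $\Gamma\ge\Gamma^*(\theta)$, a contradiction.

*Step 3: unbounded sequences.* Assume that $(b_n,t_n)/\|\beta_n\|\to(b,t)$, and put $U=b^\top\xi+tZ$. Then $U\ne0$ almost surely. For fixed $z>0$, convexity bounds the empirical mean of $\ell$ at $z\beta_n/\|\beta_n\|$ by the larger of its values at $0$ and $\beta_n$. As $\ell$ is nonnegative and lower semicontinuous, $\mathbb E\ell(zU,y)\le C$ for all $z>0$.

By Fatou's lemma, the convex function $z\mapsto\ell(zU,y)$ almost surely does not tend to infinity as $z\to\infty$. It is therefore nonincreasing on $\mathbb R$, with limit $\inf\ell(\cdot,y)=0$. By dominated convergence, $\Phi_Z$ tends to $0$ along a ray. A strictly convex function on $\mathbb R^3$ with a minimizer is coercive, so $t_Z=\infty$. Thus $\inf\Phi_Z=0$, and $I(Z)>0$ because $t_N=0$. Both requirements hold.

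*Step 4: bounded sequences.* Assume that $(b_n,t_n)\to(b,t)$. Lower semicontinuity bounds the lower limit of the loss term by $\Phi_Z(b,t)\ge\inf\Phi_Z$ from below.

Put $g_n=\psi'(b_n^\top\xi+t_nz)-y$ and $g=\psi'(b^\top\xi+tZ)-y$. By (2.1), $|\pi_n(\xi_jg_n)|\le\lambda\sqrt s\to0$ for $j=1,2$. Under $\pi_n$, the variable $\|\xi\|^2+y^2$ is uniformly integrable and $g_n$ is bounded in $L^2$. Hence $\mathbb E[\xi g]=0$. If $t=0$, this forces $b=(B,0)$ and $\|\beta_n-\beta^{true}\|\to0$, which was excluded. So $t>0$.

Now (2.1) gives $\pi_n(zg_n)=0$. Monotonicity of $\psi'$ gives $zg_n\ge z(\psi'(b_n^\top\xi)-y)$, and this lower bound is uniformly integrable. Fatou's lemma yields $\mathbb E[Zg]\le0$.

The gradient of $\Phi_Z$ at $(b,t)$ is thus $(0,0,\mathbb E[Zg])$. If $\Phi_Z$ has a minimizer $(b',t')\neq(b,t)$, strict convexity gives $(t-t')\mathbb E[Zg]>0$, and so $t'>t$. In every case $t_Z\ge t>0$, which implies $I(Z)>0$. Finally $t_n^2\ge kh^2$, so $t_Z^2\ge2\vartheta R\ge2\vartheta I(Z)$. ∎

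Call $Z$ *regular* if its conditional density $f(z\mid\xi,y)$ relative to $N(0,1)$ lies between two positive constants. Then $\Phi_Z\ge c\,\Phi_N$ is coercive and has a minimizer. Fix a unit vector $u_2\perp u_1$ supported on $S$, and put $\xi_i=(x_i^\top u_1,x_i^\top u_2)$. Let $P$ be the law of $(X,y)$. For $F\subseteq S^c$ of size $k$, let $P_F$ be the law with density
$$\Lambda_F=\prod_{i=1}^nf\Big(k^{-1/2}\sum_{j\in F}x_{ij}\ \Big|\ \xi_i,y_i\Big)$$
relative to $P$.

**Lemma A.4.** *Let $Z$ be regular with $I(Z)>0$, and let $k=\lceil nI(Z)/\ln(p/n)\rceil$. The data $(X,y)$ can be coupled with a random set $F$ of size $k$ and a matrix $\tilde X$ so that $(\tilde X,y)$ has law $P_F$ given $F$, and $\|X-\tilde X\|=o_P(\sqrt n)$.*

*Proof.* Choose $k$ disjoint groups in $S^c$, each of size $p_0=\lfloor(p-s)/k\rfloor$. For large $n$ we have $p_0\ge p/n$, and so $k\ln p_0\ge nI(Z)$. Let $F$ contain one uniformly chosen index from each group, and let $P_{\rm mix}$ be the resulting mixture of the laws $P_F$. By symmetry, for any fixed such $F$,
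$$\mathrm{KL}(P_{\rm mix}\|P)=\mathbb E_{P_F}\ln\Big(p_0^{-k}\sum_{F'}\Lambda_{F'}\Big).$$

Under $P_F$, the columns outside $S\cup F$ are independent standard Gaussian vectors. Averaging $\Lambda_{F'}$ over them gives a function $\Lambda^A$ that depends on $F'$ only through $A=F\cap F'$. It is the product over $i$ of the conditional densities, relative to $N(0,1)$, of $|A|^{-1/2}\sum_{j\in A}x_{ij}$ under $P_F$, with $\Lambda^\emptyset=1$. At most $p_0^{k-|A|}$ sets $F'$ give the same $A$. Jensen's inequality therefore yields

$$\mathrm{KL}(P_{\rm mix}\|P)\le\mathbb E_{P_F}\ln\sum_{A\subseteq F}p_0^{-|A|}\Lambda^A\le k\ln2+\mathbb E_{P_F}\max_{A\subseteq F}\big(\ln\Lambda^A-|A|\ln p_0\big).$$

Given $(\xi_i,y_i)$, the normalized sum over $A$ is distributed as $\sqrt q\,Z+\sqrt{1-q}\,N$, where $q=|A|/k$. Lemma A.8(d) gives
$$\mathbb E_{P_F}\ln\Lambda^A\le nqI(Z)\le|A|\ln p_0 .$$
Each $\ln\Lambda^A$ is a sum of $n$ independent, uniformly bounded terms. By Hoeffding's lemma, the expected maximum of the $2^k$ centered sums is $O(\sqrt{nk})$. Hence $\mathrm{KL}(P_{\rm mix}\|P)=O(\sqrt{nk})=o(n)$.

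The pair $(X_S,y)$ has the same law under $P$ and $P_{\rm mix}$. Apply Lemma A.8(c) to the remaining columns, conditionally on this pair. It gives a coupling with $\mathbb E\sum_{i,j}(x_{ij}-\tilde x_{ij})^2=o(n)$. Finally, draw $F$ from its conditional law given $(\tilde X,y)$. ∎

We now treat two *local models* together. In both, $\mathcal L$ and $\mathcal Q$ are computed from the actual data $(X,y)$.

- *Null model.* Here $F=\emptyset$, $\tilde X=X$, $V=u_1$ and $\beta^0=\beta^{true}$.
- *Planted model.* Here $Z$ is regular with $0<2\vartheta I(Z)<t_Z^2$, and $F,\tilde X$ come from Lemma A.4. The matrix $V$ has columns $u_1,u_2,k^{-1/2}\mathbf 1_F$, and $\beta^0=V\arg\min\Phi_Z$.

Put $T=S\cup F$ and $g_i=\psi'(\tilde x_i^\top\beta^0)-y_i$. Given $F$, the pairs $(\tilde x_i,y_i)$ are i.i.d., and the law of $(V^\top\tilde x_i,y_i)$ does not depend on $n$. The component of $\tilde x_i$ orthogonal to $V$ is an independent standard Gaussian vector. Also $\mathbb E[g_i\tilde x_i]=0$, by the choice of $\beta^0$.

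Set $\gamma^2=\mathbb Eg_i^2$ and $w=\mathbb E\psi''(\tilde x_i^\top\beta^0)$. The population Hessian is
$$H=\mathbb E\big[\psi''(\tilde x_i^\top\beta^0)\tilde x_i\tilde x_i^\top\big]=VH_0V^\top+w(I-VV^\top),$$
where $H_0$ is a fixed positive definite matrix. In the null model, $w=w_0$ and $\gamma\varepsilon_n=w_0\tau$.

Let $V_J$ consist of the rows of $V$ indexed by $J$. From $\|\Delta_J\|\le\|(I-VV^\top)\Delta\|+\|V_J\|\|V^\top\Delta\|$ we get

$$w\|\Delta_J\|^2\le(1+C\|V_J\|)^2\,\Delta^\top H\Delta.\tag{A.6}$$

Let $\mathcal D_\rho$ be the set of vectors with at most $\rho/\varepsilon_n^2$ nonzero entries outside $T$.

**Lemma A.5.** *In either local model the following hold.*

*(a) For every $\epsilon>0$ there is $\rho>0$ such that, w.h.p., $|v^\top(\nabla^2\mathcal L(\beta^0+\Delta)-H)v|\le\epsilon\|v\|^2$ for all $v,\Delta\in\mathcal D_\rho$ with $\|\Delta\|\le\rho$.*

*(b) Uniformly over $\Delta\in\mathcal D_1$, $\ |\nabla\mathcal L(\beta^0)^\top\Delta|\le(\gamma+o_P(1))\varepsilon_n\|\Delta_{T^c}\|_1+o_P(1)\|\Delta\|$.*

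*Proof.* By Lemmas A.4 and A.8(a), w.h.p. both $\|Xv\|_n$ and $\|\tilde Xv\|_n$ are at most $C\|v\|$ on $\mathcal D_1$.

(a) The law of $\tilde x_i$ has bounded density relative to $N(0,I_p)$. For unit $v$ and $A\ge0$, the variables
$$\psi''(\tilde x_i^\top\beta^0)(\tilde x_i^\top v)^2\qquad\text{and}\qquad(|\tilde x_i^\top v|-A)_+^2$$
are therefore uniformly subexponential. Fix $\epsilon'>0$, and choose $A$ so that the second has mean at most $\epsilon'$.

The unit vectors of $\mathcal D_\rho$ have an $\epsilon'$-net, built support by support, of logarithmic size at most $\rho n/2+o(n)$. For small $\rho$, Bernstein's inequality and a union bound show that w.h.p. both empirical means are within $C\epsilon'$ of their expectations for all unit $v\in\mathcal D_\rho$. Replacing $\tilde x_i^\top v$ by $x_i^\top v$ changes these means by $o_P(1)$.

Since $z^2\le2A^2+2(|z|-A)_+^2$, changing the weights to $\psi''(x_i^\top(\beta^0+\Delta))$ costs at most
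$$\frac{2A^2}n\sum_i\big|\psi''(x_i^\top(\beta^0+\Delta))-\psi''(\tilde x_i^\top\beta^0)\big|+C\epsilon' .$$
Now $\psi''$ is bounded and continuous, $\|\tilde X\beta^0\|_n\le C$, and $\|X(\beta^0+\Delta)-\tilde X\beta^0\|_n\le C\rho+o_P(1)$. So the first term is below $\epsilon'$ w.h.p. when $\rho$ is small. Take $\epsilon'$ to be a small multiple of $\epsilon$.

(b) We have $\mathbb E\|\tilde X_T^\top g/n\|^2=O(|T|/n)=o(1)$. Given $g$, the entries of $\tilde X_{T^c}^\top g/n$ are independent $N(0,\|g\|_n^2/n)$ variables, so their magnitudes are at most $(\gamma+o_P(1))\varepsilon_n$. This proves the bound for $g^\top\tilde X\Delta/n$. Since $\psi'$ is Lipschitz, replacing $\tilde X$ by $X$ changes this quantity by $o_P(1)\|\Delta\|$. ∎

**Lemma A.6.** *W.h.p. the oracle estimator exists and is unique, and $\|\beta^o-\beta^{true}\|=O_P(\sqrt{s/n})$. Moreover:*

*(a) $\max_{j\notin S}|\nabla_j\mathcal L(\beta^o)|=(1+o_P(1))w_0\tau$.*

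*(b) On an enlarged probability space there are independent standard normal variables $N_j$ and a scalar $c_n=1+o_P(1)$ with*
$$\max_{j\in S}\big|\beta_j^o-c_n\beta_j^{true}-\tau N_j/\sqrt{2\ln p}\big|=o_P(\tau).$$

*(c) If $\theta>1$ and $m>m^*$, there is $\rho>0$ such that w.h.p. no S³ONC solution other than $\beta^o$ lies within distance $\rho$ of $\beta^{true}$.*

*Proof.* Use the null model. We have $\|\nabla_S\mathcal L(\beta^{true})\|=O_P(\sqrt{s/n})$. Lemma A.5(a) and convexity give existence, uniqueness and the expansion

$$(\beta^o-\beta^{true})_S=-H_{SS}^{-1}\nabla_S\mathcal L(\beta^{true})+o_P(\sqrt{s/n}).\tag{A.7}$$

(a) Given $(X_S,y)$, the scores outside $S$ are independent centered normal variables with variance $\|y-\psi'(X\beta^o)\|_n^2/n=(\phi w_0+o_P(1))/n$.

(b) By passing to subsequences, we may assume that $s$ is bounded or tends to infinity. In the first case the claim is immediate, since $n^{-1/2}=o(\tau)$.

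In the second case, consider components in $\mathbb R^S$ orthogonal to $u_1$. That of $\nabla_S\mathcal L(\beta^{true})$ is Gaussian given $W$, with variance $\|W\|_n^2/n$ in each direction. By (A.7), that of $\beta^o$ has length $(1+o_P(1))\sqrt{\phi s/(w_0n)}$. Its direction is uniform, because the model is invariant under orthogonal maps of $\mathbb R^S$ that fix $u_1$.

Represent this direction as the normalization of $N-(u_1^\top N)u_1$, with $N$ standard Gaussian in $\mathbb R^S$. This vector has length $(1+o_P(1))\sqrt s$. Absorb all multiples of $u_1$ into $c_n\beta^{true}$, and use $\max_j|N_j|=O_P(\sqrt{\ln p})$.

(c) By (a), (b) and the hypotheses, there is $c>0$ such that w.h.p.
$$\max_{j\notin S}|\nabla_j\mathcal L(\beta^o)|\le(1-c)w_0h,\qquad\lambda\le(1-c)w_0\min_{j\in S}|\beta_j^o| .$$
Let $\beta$ be an S³ONC solution within distance $\rho$ of $\beta^{true}$, with $\delta,F,M$ as in (A.1). Then $|F|\le\rho^2/h^2$ and $\|V_{F\cup M}\|=\|\beta_M^{true}\|/B\le\rho/B$. By (A.1) and (A.6),
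$$(\nabla\mathcal L(\beta)-\nabla\mathcal L(\beta^o))^\top\delta\le(1-c)w_0\|\delta_{F\cup M}\|^2\le(1-c)(1+C\rho)^2\,\delta^\top H\delta .$$
For small $\rho$, Lemma A.5(a) bounds the left side below by $(1-c/2)\delta^\top H\delta$. Decreasing $\rho$ if necessary, we conclude that $\delta=0$. ∎

The next lemma produces an exact local minimizer near $\beta^0$. Minimizing $\mathcal Q$ itself over a small ball need not work, since deleting planted coordinates can lower $\mathcal Q$. We minimize an auxiliary objective instead.

**Lemma A.7.** *In either local model, suppose that $\lim\lambda/\varepsilon_n>\gamma$. Then w.h.p. $\mathcal Q$ has a local minimizer $\tilde\beta$ with*
$$\|\tilde\beta-\beta^0\|=o_P(1),\qquad\mathcal Q(\tilde\beta)\le\mathcal L(\beta^0)+|F|\bar P+o_P(1).$$
*In the null model, let $j_0$ be a data-dependent index with $|\beta_{j_0}^{true}|\le C\tau$, and let $\sqrt\theta<c_0<\sqrt\theta/(aw_0)$. Then we may also require*
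$$|\nabla_{j_0}\mathcal L(\tilde\beta)|\le(c_0+o_P(1))w_0\tau,\qquad|\tilde\beta_{j_0}|\notin\big(0,(c_0-o_P(1))\tau\big).$$

*Proof.* Write $A_n\prec B_n$ if $\lim A_n/B_n<1$. We have $h\prec\lambda/w$ because $aw<1$. On $F$ we have $h\prec|\beta_j^0|=t_Z/\sqrt k$, because $kh^2\to2\vartheta I(Z)$. So we can choose thresholds $h_j$, equal to one constant multiple of $\varepsilon_n$ on $F$ and to another on $T^c$, such that
$$h\prec h_j\prec\lambda/w,\qquad h_j\prec|\beta_j^0|\ \ (j\in F),\qquad\gamma\varepsilon_n/w\prec h_j\ \ (j\notin T).$$
If $j_0$ is prescribed, set $h_{j_0}=c_0\tau$ instead. It also satisfies $h\prec h_{j_0}\prec\lambda/w$.

Call the coordinates in $S^c\cup\{j_0\}$ *modified*. Define $\mathcal A$ from $\mathcal Q$ by replacing the penalty of each modified coordinate with $\frac w2h_j^2\,\mathbf 1\{\beta_j\ne0\}$.

Put $G(\Delta)=\|\Delta\|^2+\varepsilon_n^2\|\Delta_{T^c}\|_0$. Let $\rho_n\to0$ so slowly that $s\varepsilon_n^2=o(\rho_n^2)$ and the coefficient of $\|\Delta\|$ in Lemma A.5(b) is $o_P(\rho_n)$. For $G(\Delta)\le\rho_n^2$, define the deleted and inserted sets
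$$D=\{j\in F:\beta_j^0+\Delta_j=0\},\qquad J=\{j\notin T\cup\{j_0\}:\Delta_j\ne0\}.$$
The rows of $V$ indexed by $J$ vanish. In the planted model, $\|V_D\|^2=|D|/k\le\rho_n^2/t_Z^2$. Hence $\|V_{D\cup J}\|\to0$ uniformly.

Fix a small $\epsilon>0$. Taylor's formula, Lemma A.5 and (A.6) give, w.h.p. and uniformly in $\Delta$,

$$\begin{aligned}\mathcal A(\beta^0+\Delta)-\mathcal A(\beta^0)\ \ge\ &c_\epsilon\|\Delta\|^2+\frac w2\sum_{j\in D}\big[(1-\epsilon)(\beta_j^0)^2-h_j^2\big]\\&+\sum_{j\in J}\Big[\frac w2(1-\epsilon)\Delta_j^2-(\gamma+\epsilon)\varepsilon_n|\Delta_j|+\frac w2h_j^2\Big]-o_P(\rho_n^2),\end{aligned}$$

with $c_\epsilon>0$. The remainder includes the penalties on $S\cup\{j_0\}$ and the linear term at $j_0$. For small $\epsilon$, each bracket in the first sum is nonnegative, and each bracket in the second is at least $c\varepsilon_n^2$. The right side is therefore at least $c\,G(\Delta)-o_P(\rho_n^2)$.

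Let $\tilde\beta$ minimize the lower semicontinuous function $\mathcal A$ over the compact set $\{\beta:G(\beta-\beta^0)\le\rho_n^2\}$. Then $G(\tilde\beta-\beta^0)=o_P(\rho_n^2)$. So w.h.p. every change of size $O(\varepsilon_n)$ in a single coordinate stays inside this set.

At an unmodified coordinate, Lemma A.1 gives the strict form of (2.1). At a modified coordinate $j$, the $j$th row of $V$ tends to zero uniformly in $j$. By Lemma A.5(a), the second derivative of $\mathcal L$ along such changes is then $w+o_P(1)$, uniformly. There are two cases.

- If $\tilde\beta_j\ne0$, then $\nabla_j\mathcal L(\tilde\beta)=0$. Either $|\tilde\beta_j|\ge h_j$, or we may compare with setting this coordinate to zero. In both situations $|\tilde\beta_j|\ge(1-o_P(1))h_j>h$.
- If $\tilde\beta_j=0$, comparison with the values $\pm h_j$ gives $|\nabla_j\mathcal L(\tilde\beta)|\le(w+o_P(1))h_j<\lambda$.

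Thus (2.1) holds strictly at every coordinate, and $\tilde\beta$ is a local minimizer of $\mathcal Q$. The same two cases give the claims about $j_0$. Finally, Lemma A.5 gives $\mathcal L(\tilde\beta)=\mathcal L(\beta^0)+o_P(1)$, and $\bar P\|\tilde\beta\|_0\le\bar P(|F|+s+\rho_n^2/\varepsilon_n^2)=|F|\bar P+o(1)$. ∎

### A.3. Additional lemmas

**Lemma A.8.** *(a) For every $C_0$ there is $C$ such that w.h.p. $\|Xv\|_n\le C\|v\|$ whenever $\|v\|_0\le C_0n/\ln p$.*

*(b) For probability measures on a Euclidean space, $\mathrm{KL}(\pi\|\pi')=\sup_f\{\pi(f)-\ln\pi'(e^f)\}$, where $f$ ranges over a fixed countable family of bounded Lipschitz functions.*

*(c) If the law of a random vector $U$ has KL divergence $I$ from the standard Gaussian law, then $U$ can be coupled with a standard Gaussian vector $N$ so that $\mathbb E\|U-N\|^2\le2I$.*

*(d) For such $U$, an independent standard Gaussian vector $N$ and $q\in[0,1]$, the law of $\sqrt q\,U+\sqrt{1-q}\,N$ has KL divergence at most $qI$ from the standard Gaussian law.*

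*Proof.* Part (a) follows from the tail bound for the norm of a Gaussian matrix [22, Chapter 4] and a union bound over supports. Part (b) is the Donsker–Varadhan formula [6, Section 1.4]. A countable family suffices because every bounded continuous function is a bounded pointwise limit of members of one such family. Part (c) is Talagrand's inequality [20]. Part (d) is the entropy decay of the Ornstein–Uhlenbeck semigroup [3, Chapter 5]. ∎

**Lemma A.9.** *(a) $\Phi_0\le2\phi$ and $(\psi'(t)-y)^2\le2b_u\ell(t,y)$.*

*(b) For every $Z$ with $I(Z)<\infty$ there are regular $Z_l$ with $I(Z_l)\to I(Z)$, $t_{Z_l}\to t_Z$ and $\limsup_l\min\Phi_{Z_l}\le\inf\Phi_Z$.*

*(c) If $\theta>1$, then $0<\Gamma^*(\theta)<\infty$.*

*Proof.* (a) Given $\eta$, the function $\ell(\eta,\cdot)/\phi$ is the Cramér transform of $y$. Chernoff's bound on both tails gives $\mathbb P(\ell(\eta,y)>z)\le2e^{-z/\phi}$, so $\Phi_0\le2\phi$. The second inequality holds because $\ell(\cdot,y)$ is nonnegative and has second derivative at most $b_u$.

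(b) Let $f$ be the conditional density of $Z$ relative to $N(0,1)$. Put
$$f_l=(1-1/l)\min\{f,l\}+c_l(\xi,y),$$
where $c_l\in[1/l,1]$ makes $f_l$ a conditional density. Then $f_l\to f$ almost everywhere and $f_l\le f+1$. By dominated convergence, $I(Z_l)\to I(Z)$ and $\Phi_{Z_l}\to\Phi_Z$ pointwise. This gives the bound on the minima. By convexity the convergence is locally uniform. If $\Phi_Z$ has a minimizer, the minimizers of $\Phi_{Z_l}$ therefore converge to it.

Suppose that $\Phi_Z$ has no minimizer but $t_{Z_l}$ is bounded along a subsequence. By (a), $\sqrt{\ell(\cdot,y)}$ is Lipschitz, and so
$$\Phi_N(b,0)^{1/2}\le\Phi_{Z_l}(b,t)^{1/2}+C|t| .$$
The left side is coercive in $b$. Hence the minimizers are bounded along the subsequence, and any limit point minimizes $\Phi_Z$. This contradiction shows that $t_{Z_l}\to\infty$.

(c) Put $W=y-\psi'(B\xi_1)$, so that $\mathbb EW^2=\phi w_0$. The variable $Z_0=W+N$ has $\mathbb E[WZ_0]\ne0$, and hence $t_{Z_0}>0$. As $\epsilon\downarrow0$, we have $t_{\epsilon Z_0}=t_{Z_0}/\epsilon$ and $I(\epsilon Z_0)=O(\ln(1/\epsilon))$. So (3.1) has a feasible point, and $\Gamma^*(\theta)<\infty$.

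Next, $[\ell(B\xi_1,y)-\ell(b^\top\xi+tZ,y)]/\phi$ is a log-likelihood ratio, and its exponential has mean one under $\pi_0$. The entropy inequality gives $\Phi_0-\inf\Phi_Z\le\phi I(Z)$. The objective in (3.1) is thus at least $(\vartheta/a-\phi)I(Z)$, and $\vartheta/a>\phi$.

It remains to exclude feasible sequences with $I(Z_l)\to0$. Applying Lemma A.8(c) conditionally on $(\xi,y)$ gives standard normal variables $N_l$, independent of $(\xi,y)$, with $\mathbb E(Z_l-N_l)^2\le2I(Z_l)$. Hence $\Phi_{Z_l}$ and its Hessian converge locally uniformly to $\Phi_N$ and its Hessian. The minimizers therefore exist eventually and converge to $(B,0,0)$.

At that point the Hessian of $\Phi_N$ is diagonal with last entry $w_0$. The gradient of $\Phi_{Z_l}$ there is $(0,0,-\mathbb E[W(Z_l-N_l)])$, whose norm is at most $\sqrt{2\phi w_0I(Z_l)}$. Consequently
$$t_{Z_l}^2\le\big(2\phi/w_0+o(1)\big)I(Z_l).$$
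Since $\vartheta>\phi/w_0$, this contradicts feasibility. ∎
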